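# Undecidability of Exact Response Equilibria with a Repeatedly Sampled Ising Device

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players with conflicting interests can often do better by conditioning their actions on correlated signals. If the signals can be designed for the game, the best outcome is found by linear programming. We study the case in which the source of correlation is given, and two players sample it an arbitrary finite number of times before playing a finite game once. The source is any two-spin Ising model with nonzero coupling at finite positive temperature. When its probabilities are rational, we prove that no algorithm approximates the best payoff of an exact Nash equilibrium. Even for games of one fixed size, it is undecidable whether the players can both earn nearly the maximal payoff or whether their only equilibrium is to ignore the signals and earn nearly the minimum. More generally, in a family of games that depends affinely on a parameter in $[0,1]$, the set of parameters at which correlation helps can be any recursively enumerable set of rationals. There are also games in which infinitely many samples sustain cooperation and no finite number does. The games are specially constructed and have ties in their payoffs.

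---

*Introduction –* Correlated signals shape decisions in economic, social and biological interactions. Since the work of Aumann [1,2] it has been known that private advice from a correlation device can sustain payoffs that no Nash equilibrium reaches. If the device can be tailored to the game, the best such outcome solves a linear program [3], and much is known about when it improves on independent play [4]. The correlations present in an environment, however, are rarely tailored to anything. Correia and Stoof [5] therefore took the device as given and let each player choose how to respond to it. For one draw of a binary device, which they describe as a pair of Ising spins, they mapped the symmetric equilibria of the Snowdrift game into finitely many regions. They also proposed statistical physics as a route to larger systems. The question behind that work is how much players can gain from a given correlation. We show that, for general finite games and exact equilibria, this question has no algorithmic answer once the same two-spin device can be sampled many times.

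A device shows $\mu\in\{0,1\}$ to player 1 and $\nu\in\{0,1\}$ to player 2 with probability $p_{\mu\nu}$. We call it *noisy* if all four probabilities are positive and

$$\kappa=\frac{p_{00}p_{11}}{p_{01}p_{10}}\neq1. \tag{1}$$

In terms of the spins $\sigma=2\mu-1$ and $\sigma'=2\nu-1$, the noisy devices are exactly the distributions $p\propto e^{\beta(J\sigma\sigma'+B_1\sigma+B_2\sigma')}$ with $0<\beta<\infty$ and $J\ne0$. Then $\kappa=e^{4\beta J}$.

The device is drawn $n$ times independently. Player 1 sees $X\in\{0,1\}^n$, player 2 sees $Y\in\{0,1\}^n$, and a finite game $G$ is played once. The signals do not enter the payoffs. A response strategy assigns a mixed action to each signal. A *response equilibrium* is a pair of such strategies in which each player, at each signal, uses only best replies. For $n=0$ these are the Nash equilibria of $G$, and for $n=1$ this is the notion of Ref. [5]. We also allow $n=\infty$, with measurable strategies and with conditional laws given by products of the one-draw conditional laws.

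Let $v(G)$ be the supremum of the players' average payoff over all response equilibria with finite $n$. Two limiting devices are easy to understand. Independent signals give only Nash payoffs. Perfectly correlated signals, such as a faultless traffic light, give only averages of Nash payoffs. Every noisy device behaves very differently.

**Theorem.** *Let $p$ be a noisy device, let $W$ be a recursively enumerable set of rationals in $[0,1]$, and let $\varepsilon>0$. There are finite two-player games $G_t$, $t\in[0,1]$, with the properties below. Their action sets do not depend on $t$. Their payoffs lie in $[-\varepsilon,1+\varepsilon]$ and are affine in $t$, with coefficients in the field generated by the $p_{\mu\nu}$.*

1. *For every $t$, the game $G_t$ has exactly one Nash equilibrium $(D,D)$. It is strict and pays $0$ to both players.*
2. *If $t\notin W$, then for every finite $n$ the only response equilibrium is to always play $D$.*
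3. *If $t\in W$, then for every sufficiently large finite $n$ some response equilibrium pays at least $1$ to both players.*
4. *For $n=\infty$ and every $t$, some response equilibrium pays at least $1$ to both players.*

*If $p_{01}=p_{10}$, the games and these equilibria can be taken symmetric.*

**Corollary.** *Fix a noisy device with rational probabilities and $\varepsilon>0$. No algorithm distinguishes $v(G)=0$ from $v(G)\ge1$, even among games of one fixed size with rational payoffs in $[-\varepsilon,1+\varepsilon]$. Whether some response equilibrium with finite $n$ pays at least $1$ to both players is equivalent to the halting problem. The number of draws needed has no computable bound in terms of $G$.*

For each fixed finite $n$ the best equilibrium can be computed, although approximating its payoff is NP-hard [3,6]. The closest work with unbounded $n$ concerns non-interactive simulation, where the players obey no incentives [7–9]. De, Mossel and Neeman [9] proved that a computable number of draws approximates every attainable joint distribution of actions. Hence $v(G)$ can be approximated when the players have identical payoffs. The Corollary shows that this fails when their interests differ.

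For entangled players, the separation of finite from infinite resources and the uncomputability of game values were proved in Refs. [10] and [11]. In that setting, copies of a noisy maximally entangled state lead to a decidable problem [12]. Undecidability is also known for multiplayer stochastic games of infinite duration [13] and for quantum phase diagrams [14]. We know of no published result of this kind for the equilibria of a one-shot two-player game with independent classical draws.

The proof works with the beliefs of the players. For functions $f(x)$ and $g(y)$ we write

$$\bar f(y)=\mathbb E[f(X)\mid Y=y],\qquad \bar g(x)=\mathbb E[g(Y)\mid X=x],\qquad \langle f,g\rangle=\mathbb E[f(X)g(Y)]. \tag{2}$$

For finite $n$ we use two facts, each valid for both players.

* **Positivity.** If $f\ge0$ is not identically zero, then $\bar f>0$ everywhere.
* **Invertibility.** The map $f\mapsto\bar f$ is a linear bijection, because it is a tensor power of an invertible stochastic matrix.

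A *belief system* consists of finitely many variables and rules. A variable of a player is an unknown function from that player's signals to $[0,1]$. A *condition* for player 2 is a finite combination, by "and" and "or", of non-strict affine inequalities in the numbers $\bar f(y)$, where $f$ ranges over the variables of player 1. A *rule* for player 2 demands that a condition hold either at every $y$, or at every $y$ where one specified variable of player 2 is positive. Rules for player 1 are defined in the same way.

The rules mention neither $n$ nor individual signals. A *solution* is a choice of $n$ and of variables obeying all rules, and it is *finite* if $n<\infty$. A solution remains one if we add draws that the variables ignore. Exchanging the names of player 2's signals replaces $\kappa$ by $1/\kappa$, so from now on we assume $\kappa>1$.

The Theorem follows from three statements.

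**Proposition 1.** *There is a belief system $\mathcal A_t$, with coefficients affine in $t$ and with three marked variables, that has a finite solution in which no marked variable is identically zero if and only if $t\in W$. Every such solution has $n\ge1$. Setting all variables to zero also solves $\mathcal A_t$.*

The idea, carried out in Appendix A, is that one spin changes a ratio of two beliefs by a factor of at most $\kappa$. If the ratio must jump over a gap of exactly this size, it is forced to count spins. This gives integers, and further rules multiply them. The marked variables may have very small expectations, so this step alone gives no gap in the payoffs.

**Proposition 2.** *By adding variables and rules that do not depend on $t$, we can enlarge $\mathcal A_t$ to a belief system $\mathcal B_t$ with the following properties.*

* *(a) In a finite solution of $\mathcal B_t$, no marked variable is identically zero.*
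* *(b) Every finite solution of $\mathcal A_t$ in which no marked variable is identically zero extends, after adding draws, to a finite solution of $\mathcal B_t$.*
* *(c) The zero solution of $\mathcal A_t$ extends to a solution of $\mathcal B_t$ with $n=\infty$.*

This is the main step, since non-strict inequalities must exclude zero while admitting arbitrarily small positive values. In Appendix B the rules force a certain correlation to equal the sum of an infinite geometric series, unless a player raises a flag. No polynomial of the relevant kind in the $p_{\mu\nu}$ equals this sum. With finitely many draws a flag must therefore be raised, although it can be raised arbitrarily rarely. The construction uses von Neumann's pairing of bits [15], and its chain of levels resembles that of Rubinstein's electronic mail game [16].

**Proposition 3.** *For every belief system there is a finite game with payoffs in $[-\varepsilon,1+\varepsilon]$ and a strict equilibrium $(D,D)$ paying $0$, such that the following holds. For finite $n$, any response equilibrium other than always playing $D$ yields a solution with $n$ draws. For $n\le\infty$, any solution with $n$ draws yields a response equilibrium paying at least $1$ to both players.*

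This is proved in Appendix D. Checking one player's probabilities through another player's best replies, and providing a default equilibrium, are familiar techniques from hardness proofs [3,6,17].

*Discussion –* The $n$ draws form an Ising model of $n$ disconnected dimers, whose thermodynamics is trivial. The finitely many regions found in Ref. [5] nevertheless give way to arbitrary recursively enumerable sets of rationals. If $W$ consists of all rationals in $[0,1]$, then $v(G_t)$ is discontinuous everywhere. If $W$ is empty, the infinite system supports cooperation and no finite system does. Solving the spin model is thus not enough to solve the response game, and the large-$n$ limit of the equilibria need not describe the infinite system. Noise is also what makes cooperation possible here, because a public signal is useless in a game with a unique Nash equilibrium.

The results concern exact equilibria of large games with ties, and we claim no stability under perturbations of the payoffs. They do not make the Snowdrift game itself hard. We leave open whether the best payoff can be approximated when $n=\infty$ or when vanishing incentive errors are allowed. We also leave open the cases of binary devices with exactly one zero probability and of larger signal alphabets.

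## Appendix A: Ratio Analysis for Diophantine Equations

We prove Proposition 1. By Appendix C there is an integer polynomial $\Pi(Z_1,\dots,Z_k)=\sum_\omega\Pi_\omega\,\omega$, with $k\ge2$, such that

$$t\in W\iff \exists\,N_1,\dots,N_k\in\mathbb Z_{\ge0}:\quad \Pi(N_1,\dots,N_k)=0,\quad t(1+N_1)=N_2. \tag{3}$$

Here $\omega$ ranges over all monomials of degree at most $d_0=\max(1,\deg\Pi)$, including the monomial $1$.

Player 1 has the variables $w$, $u$, $u_j$, $u_j'$, $v_\omega$ and $v'_\omega$, together with $h_{\omega j}$ for $\deg\omega<d_0$, where $1\le j\le k$. Player 2 has the variables $g_{\rm lo}$ and $g_{\rm hi}$. The marked variables are $v_1$, $g_{\rm lo}$ and $g_{\rm hi}$. All rules are for player 2 and are imposed for all admissible indices.

* **R1.** $\bar u=\bar w$ or $\bar u\ge\kappa\bar w$.
* **R2.** $\bar u_j+\bar u_j'=\bar u$ and $\bar v_\omega+\bar v'_\omega=\bar w$. Moreover, $\bar u_j\le\bar w$ or $\bar u_j\ge\kappa\bar w$.
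* **R3.** For $s=0,1,2$: if $\kappa^{s-1}\bar w<\bar u<\kappa^{s+1}\bar w$, then $\bar h_{\omega j}=\bar w+s\,\bar v_\omega$.
* **R4.** If $\kappa^{-1}\bar w<\bar u_j<\kappa\bar w$, then $\bar h_{\omega j}=\bar w+\bar v_{\omega Z_j}$.
* **R5.** $\sum_\omega\Pi_\omega\bar v_\omega=0$ and $t(\bar v_1+\bar v_{Z_1})=\bar v_{Z_2}$.
* **R6.** Where $g_{\rm lo}>0$, we have $\bar u=\bar w$. Where $g_{\rm hi}>0$, we have $\bar u_j\ge\kappa\bar w$ for all $j$.

The premises of R3 and R4 are strict, so these implications are conditions in our sense. Setting all variables to zero satisfies every rule.

### 1. From Beliefs to Integers

Take a finite solution in which no marked variable is identically zero. By R2 and invertibility, $u_j\le u$ and $v_\omega\le w$ pointwise. In particular $w\ne0$, so $\bar w>0$, and R1 gives $u\ne0$. We write $[f]=\bar f/\bar w$.

Let $f\ge0$ be nonzero. Changing $y_i$ from $0$ to $1$ multiplies $\bar f(y)$ by a weighted average of the two numbers

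$$\theta_\mu=\frac{P(X_i=\mu\mid Y_i=1)}{P(X_i=\mu\mid Y_i=0)},\qquad \frac{\theta_1}{\theta_0}=\kappa .$$

The weight of $\theta_\mu$ is proportional to $\sum_{x:x_i=\mu}f(x)P(x\mid y)$, evaluated at $y_i=0$. It is zero exactly when $f$ vanishes on $\{x_i=\mu\}$.

Let $Q$ be the set of coordinates $i$ for which there is a bit $\xi_i$ such that $w$ is supported on $\{x_i=\xi_i\}$ and $u$ on $\{x_i\ne\xi_i\}$. For $i\in Q$, moving $y_i$ away from $\xi_i$ multiplies $[u]$ by exactly $\kappa$. For $i\notin Q$, changing $y_i$ multiplies $[u]$ by a factor strictly between $1/\kappa$ and $\kappa$.

Put $z(y)=\{i\in Q:y_i\ne\xi_i\}$. By R6, $[u]=1$ at some point. That point has $z=\emptyset$, because $[u]\ge1$ everywhere. Changing a coordinate outside $Q$ keeps $[u]<\kappa$, and hence keeps $[u]=1$ by R1. Repeating such changes, and then changing coordinates in $Q$, we obtain

$$[u](y)=\kappa^{|z(y)|}\quad\text{for all }y. \tag{4}$$

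Choose $y^{\rm hi}$ with $g_{\rm hi}(y^{\rm hi})>0$. There $[u]\ge[u_j]\ge\kappa$, so $n\ge1$. From now on we freeze the coordinates outside $Q$ at their values in $y^{\rm hi}$ and regard beliefs as functions of $z\subseteq Q$.

Then $\bar w$ is a positive constant times $\prod_{i\in Q}P(\xi_i\mid y_i)$. The ratio $P(1-\xi_i\mid y_i)/P(\xi_i\mid y_i)$ is multiplied by $\kappa$ when $i$ enters $z$. Grouping the signals $x$ by $z(x)=\{i\in Q:x_i\neq\xi_i\}$, we find for every $f\ge0$ that

$$[f](z)=\sum_{I\subseteq Q}\pi_f(I)\,\kappa^{|I\cap z|},\qquad \pi_f(I)\ge0, \tag{5}$$

where $\pi_f(I)=0$ if $f$ vanishes on $\{x:z(x)=I\}$.

Since $v_\omega\le w$, only $I=\emptyset$ contributes to $[v_\omega]$. Thus $[v_\omega]$ is a constant $c_\omega$, and $c_1>0$ by positivity.

Since $u_j\le u$, only $I=Q$ contributes to $[u_j]$. Thus $[u_j]=\rho_j\kappa^{|z|}$ with $0<\rho_j\le1$. Let $N_j$ be the largest integer with $\rho_j\kappa^{N_j}\le1$. By R6, $0\le N_j<|z(y^{\rm hi})|$. Applying R2 at a set of size $N_j+1$ gives $\rho_j\kappa^{N_j+1}\ge\kappa$. Hence $[u_j]=1$ whenever $|z|=N_j$.

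Now let $h=h_{\omega j}$. By R3 and Eq. (4), $[h](z)=1+c_\omega|z|$ for $|z|\le2$. For distinct $i,i'\in Q$, Eq. (5) then gives

$$0=[h](\{i,i'\})-[h](\{i\})-[h](\{i'\})+[h](\emptyset)=(\kappa-1)^2\sum_{I\ni i,i'}\pi_h(I).$$

So $\pi_h(I)=0$ for $|I|\ge2$, and $[h]$ is affine in the indicator vector of $z$. Therefore $[h](z)=1+c_\omega|z|$ for every $z$.

Applying R4 at a set of size $N_j$ yields $c_{\omega Z_j}=N_jc_\omega$. By induction on the degree, $c_\omega=c_1\,\omega(N_1,\dots,N_k)$. Dividing R5 by $c_1\bar w$ gives the two equations in (3), so $t\in W$.

### 2. From Integers to Beliefs

Let $N_1,\dots,N_k$ satisfy (3), and take $n>\max_jN_j$. Let $w$ be the indicator of $x=(0,\dots,0)$. Equation (5) holds with $Q=\{1,\dots,n\}$, $\xi=0$ and $\pi_f(I)=f(\mathbf 1_I)(p_{10}/p_{00})^{|I|}$. Every nonnegative family of coefficients thus comes from a nonnegative $f$.

Write $|y|$ for the number of ones in $y$. Put $c_\omega=c_1\omega(N_1,\dots,N_k)$, with $c_1>0$ so small that all $c_\omega\le\min\{1,(\kappa-1)/n\}$. Choose the variables so that

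$$[u]=\kappa^{|y|},\qquad u_j=\kappa^{-N_j}u,\qquad v_\omega=c_\omega w,$$

$$[h_{\omega j}]=1-\frac{nc_\omega}{\kappa-1}+\frac{c_\omega}{\kappa-1}\sum_{i=1}^n\kappa^{y_i}=1+c_\omega|y|.$$

Set $u_j'=u-u_j$ and $v'_\omega=w-v_\omega$. Let $g_{\rm lo}$ and $g_{\rm hi}$ be the indicators of the all-zero and all-one signals. Rules R1–R6 hold by substitution. They are homogeneous, so we may scale all variables of player 1 by a common positive factor to bring them into $[0,1]$. No marked variable is identically zero. ∎

## Appendix B: Signed Copies of the Ising Device

We prove Proposition 2.

### 1. Levels and Labels

Let $\Gamma\geq 1$ be an integer that bounds the operator norms, for the supremum norm, of the inverses of the two one-draw maps in (2). Put $\eta=1/(5\Gamma^2)$. Let $q_\nu=P(X_i=1\mid Y_i=\nu)$, so that $q_1>q_0$, and define $\Delta>0$ by

$$q_0+2\Delta=\min_\mu\sum_\nu P(Y_i=\nu\mid X_i=\mu)\,q_\nu. \tag{6}$$

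Fix an integer $m$ so large that $e^{-2\Delta^2m}\le\eta$, and so that the same holds with the players exchanged. Put $C=\Gamma^{2m+2}$ and $\delta=\eta/(4C)$.

A *level* consists of $m+2$ draws, namely a *pair* of two draws and a *block* of $m$ draws. Let $\Omega=\{0,1\}^{m+2}$, and let $P(a,b)$ be the joint law of the two signals on a level. A signal in $\Omega$ is *open* if its pair is $01$ or $10$ and its block is all zeros.

With $1_{00},\dots,1_{11}$ denoting indicators of the value of the pair, define on $\Omega$

$$S=(1_{01}-1_{10})\,1_{\{\text{block}=0\}},$$
$$M=p_{10}p_{11}1_{00}-p_{00}p_{01}1_{11},\qquad M'=p_{01}p_{11}1_{00}-p_{00}p_{10}1_{11}.$$

The function $M$ belongs to player 1, $M'$ to player 2, and $S$ to either. They satisfy

$$\bar S=0\ \text{ if the pair is }00\text{ or }11,\qquad \bar M=\bar M'=0\ \text{ if the pair is }01\text{ or }10. \tag{7}$$

The first statement follows from antisymmetry. For the second, $\bar M$ is proportional to $p_{00}p_{01}M(00)+p_{10}p_{11}M(11)=0$, and similarly for $M'$. Direct summation gives

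$$r:=\langle S,S\rangle=2p_{00}^m(p_{00}p_{11}-p_{01}p_{10}),$$
$$\tau:=\langle M,M'\rangle=2p_{00}p_{01}p_{10}p_{11}(p_{00}p_{11}-p_{01}p_{10})\ne0.$$

Consider the ring $\mathcal R=\mathbb Z[p_{00},p_{01},p_{10},p_{11},\tau^{-1}]\subset\mathbb R$. Each factor of $r$ divides $\tau$, so $r$ is a unit of $\mathcal R$. Choose a maximal ideal $\mathfrak q$. The field $\mathcal R/\mathfrak q$ is finite (Appendix C), so we can fix an integer $L\ge2$ with

$$1-r^L\in\mathfrak q. \tag{8}$$

For example, if $p_{00}=p_{11}=1/3$ and $p_{01}=p_{10}=1/6$, then $\mathcal R=\mathbb Z[1/6]$, and we may take $\mathfrak q=(5)$ and $L=4$.

For $h:\Omega\to\mathbb R$, a sequence of levels $x=(x^1,x^2,\dots)$ and $0\le j<L$, define

$$\begin{aligned}
\hat U^\circ[h](x)&=h(x^1),\\
\hat U^{j+}[h](x)&=\sum_{k\ge0,\ k\equiv j\ (L)}S(x^1)\cdots S(x^k)\,M(x^{k+1})\,h(x^{k+2}),\\
\hat U^{j-}[h](x)&=\sum_{k\ge0,\ k\equiv j\ (L)}S(x^1)\cdots S(x^k)\,h(x^{k+1})\,M(x^{k+2}).
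\end{aligned} \tag{9}$$

Let $\alpha$ range over these $2L+1$ superscripts. Define $\hat V^\alpha[h](y)$ in the same way, with $M'$ in place of $M$.

A nonzero term with index $k$ requires the first $k$ levels to be open and one of the next two not to be open. Each sum therefore has at most one nonzero term, and takes finitely many values. Shifting the summation index gives

$$\begin{aligned}
\hat U^{j+}[M]&=\hat U^{j-}[M],\\
\hat U^{(j+1)+}[1]&=\hat U^{j-}[S]\qquad(j<L-1),\\
\hat U^{0+}[1]&=\hat U^{(L-1)-}[S]+\hat U^\circ[M],\\
\hat U^\circ[1]&=1.
\end{aligned} \tag{10}$$

The same identities hold for $\hat V$ and $M'$.

A *label* $\lambda$ of player 1 consists of a flag, raised or not, and a vector $(\lambda^\alpha_a)$ that equals $(\hat U^\alpha[1_a](x))_{\alpha,a}$ for some $x\in\Omega^{\mathbb N}$. Labels $\ell$ of player 2 are defined from $\hat V$. There are finitely many labels.

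### 2. The Additional Rules

Player 1 receives variables $f_*$ and $f_\dagger$, a variable $f_\lambda$ for each own label $\lambda$, and a variable $s_\ell$ for each label $\ell$ of player 2. Player 2 receives the corresponding variables $g_*$, $g_\dagger$, $g_\ell$ and $s'_\lambda$. We abbreviate

$$U^\alpha[h]=\sum_\lambda\sum_a h(a)\lambda^\alpha_a\,f_\lambda,\qquad \ell^\alpha[h]=\sum_b h(b)\ell^\alpha_b,\qquad V^\alpha[h]=\sum_\ell\ell^\alpha[h]\,g_\ell .$$

The system $\mathcal B_t$ consists of $\mathcal A_t$, the following rules for player 2, and their mirror images with the players exchanged.

* **R7.** $\bar f_\dagger\ge1/2$. Where $g_\dagger>0$, we have $\bar f_*\ge1/2$.
* **R8.** $\sum_\lambda\bar f_\lambda=1$.
* **R9.** Where $g_\ell>0$, we have $\bar s_\ell\ge\bar s_{\ell'}+\delta\bar f_*$ for all $\ell'\ne\ell$.
* **R10.** Where $g_\ell>0$ and $\ell$ is unflagged, we have for all $\alpha$ and all $a,b\in\Omega$
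$$\ell^\alpha_b\left(\overline{U^\alpha[1_a]}-P(a\mid b)\,\overline{U^\alpha[1]}\right)=0, \tag{11}$$
and also
$$\ell^\circ[M']\;\overline{U^{(L-1)-}[S]}=0,\qquad \ell^{(L-1)-}[S]\;\overline{U^\circ[M]}=0. \tag{12}$$
* **R11.** For every marked variable $f$ of player 1, we have $\bar f\ge\sum_{\lambda\text{ flagged}}\bar f_\lambda$. Where $g_\ell>0$ and $\ell$ is flagged, we also have $\bar f\ge\bar f_*$.

For each fixed $\ell$, Eqs. (11) and (12) are linear in the beliefs, as required.

### 3. Finite Solutions Raise a Flag

We prove (a). Take a finite solution. The mirror image of R7 gives $g_\dagger\ne0$. Then R7 gives $f_*\ne0$, so $\bar f_*>0$ everywhere. By R9, at most one $g_\ell$ is positive at any $y$. The mirror image of R8 and invertibility give $\sum_\ell g_\ell=1$.

Each $y$ therefore carries exactly one label, and so does each $x$. The identities (10) hold for every label vector, so they hold for the functions $U$ and $V$.

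Suppose that no signal of either player carries a flagged label. Averaging (11) and its mirror image gives

$$\langle U^\alpha[1_a],V^\alpha[1_b]\rangle=P(a\mid b)\,\langle U^\alpha[1],V^\alpha[1_b]\rangle=P(b\mid a)\,\langle U^\alpha[1_a],V^\alpha[1]\rangle.$$

After division by $P(a,b)>0$, the middle expression does not depend on $a$, and the last does not depend on $b$. The quotient is thus a constant $c_\alpha$, and by linearity

$$\langle U^\alpha[h],V^\alpha[h']\rangle=c_\alpha\langle h,h'\rangle\quad\text{for all }h,h'. \tag{13}$$

Now pair each identity in (10) with its counterpart for $V$. In the third identity the two cross terms vanish by (12). We obtain

$$\tau c_{j+}=\tau c_{j-},\qquad c_{(j+1)+}=r\,c_{j-}\ \ (j<L-1),\qquad c_{0+}=r\,c_{(L-1)-}+\tau c_\circ,\qquad c_\circ=1.$$

Since $\tau\neq0$, these equations give

$$(1-r^L)\,c_{0+}=\tau. \tag{14}$$

On the other hand,

$$c_{0+}=\sum_{x,y}U^{0+}[1](x)\,V^{0+}[1](y)\prod_{i=1}^np_{x_iy_i}.$$

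This is a finite sum. Because each signal carries a single label, every value of $U^{0+}[1]$ or $V^{0+}[1]$ is zero or, up to sign, a value of $M$ or $M'$. Hence $c_{0+}\in\mathcal R$. Equations (8) and (14) now put the unit $\tau$ in $\mathfrak q$, a contradiction.

Some signal therefore carries a flagged label. If it belongs to player 1, the first part of R11 makes the marked variables of player 1 nonzero. The mirror image of the second part, together with $\bar g_*>0$, does the same for player 2. The other case is symmetric. This proves (a).

### 4. Construction of Solutions

We first satisfy R7–R10 on $N$ levels, where $2\le N\le\infty$. The mirror rules are treated identically.

The *depth* $d(y)$ is the least $d<N$ such that level $d$ is not open. If there is no such level, $d(y)=N$. We give $y$ the label vector $(\hat V^\alpha[1_b](y))_{\alpha,b}$, padding $y$ with zeros if $N$ is finite. The flag is raised exactly when $d(y)=N<\infty$. Let $g_\ell$ be the indicator of label $\ell$, and define $f_\lambda$ likewise. By (9), the label of a signal of finite depth $d$ is determined by its first $d+1$ levels. Rule R8 holds.

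*Rule R7.* Let $f_*(x)=1$ if, for every finite $j\le N$, the first $j$ blocks of $x$ contain at least $(q_0+\Delta)jm$ ones in total. Otherwise let $f_*(x)=0$.

If the first $j$ blocks of $y$ are zero, the corresponding bits of $X$ are conditionally independent with mean $q_0$. Hoeffding's inequality gives $\bar f_*(y)\le\eta^j$. In particular,

$$\bar f_*(y)\le\eta^{d(y)-1}. \tag{15}$$

Next fix any $x$. Draw $Y$ given $X=x$, and then draw $X'$ from the conditional law of $X$ given $Y$. By (6), the bits of $X'$ are independent with means at least $q_0+2\Delta$. Hoeffding's inequality and a union bound give

$$\mathbb E[\bar f_*(Y)\mid X=x]=\mathbb E f_*(X')\ge1-\sum_{j\ge1}\eta^j\ge\tfrac34 .$$

Let $g_\dagger$ be the indicator of $\{\bar f_*\ge1/2\}$. Markov's inequality applied to $1-\bar f_*$ gives $\bar g_\dagger\ge1/2$ everywhere. Together with the mirror construction, this proves R7.

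*Rule R9.* For finite $d\le N$, obtain $y^{(d)}$ from $y$ by setting to zero the blocks of the levels below $d$ and all levels above $d+1$. Let $\chi_{d\ell}(y)$ be the indicator that $y^{(d)}$ has depth $d$ and label $\ell$. Put

$$F_\ell=\sum_{d}\eta^d\chi_{d\ell}.$$

If $d<d(y)$, then $\chi_{d\ell}(y)=0$ for all $\ell$. If $d=d(y)$, then $\chi_{d\ell}(y)=1$ exactly when $\ell$ is the label of $y$. So if $y$ has finite depth $d$ and label $\ell$, then for $\ell'\neq\ell$

$$F_\ell(y)-F_{\ell'}(y)\ge\eta^d-\sum_{d'>d}\eta^{d'}\ge\tfrac34\eta^d\ge\tfrac34\eta\,\bar f_*(y), \tag{16}$$

where the last step uses (15). At infinite depth, all $F_\ell$ and $\bar f_*$ vanish.

The function $\chi_{d\ell}$ depends on at most $2d+2m+2$ draws. Its preimage under $f\mapsto\bar f$, taken on those draws, has supremum norm at most $C\Gamma^{2d}$. Since $\eta\Gamma^2=1/5$, summing these preimages with weights $\eta^d$ gives a function $\psi_\ell$ with $\bar\psi_\ell=F_\ell$ and $|\psi_\ell|\le C$. Then $s_\ell=\frac12+\psi_\ell/(2C)$ takes values in $[0,1]$. Equation (16) gives R9, because $3\eta/(8C)\ge\delta$.

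*Rule R10.* Let $y$ have an unflagged label $\ell$ with $\ell^\alpha_b\ne0$. Put $h=1_a-P(a\mid b)$, so that $\bar h(b)=0$. For (11) we must show $\overline{U^\alpha[h]}(y)=0$. If $\alpha=\circ$, then $y^1=b$ and this is immediate.

Otherwise let $k_0$ be the index of the nonzero term of $\hat V^\alpha[1_b](y)$. The first $k_0$ levels of $y$ are open, and $k_0+2\le N$ because $y$ is unflagged. Of the next two levels, one equals $b$ and the other has pair $00$ or $11$.

Each term of $U^\alpha[h]$ is a product over levels, so its conditional expectation factorizes. The term with index $k$ has a vanishing factor among the first $k_0+2$ levels:

* If $k<k_0$, then $k+2\le k_0$, and $\bar M$ is evaluated at an open level.
* If $k=k_0$, the factor $\bar h(b)$ occurs.
* If $k>k_0$, then $k\ge k_0+2$, and $\bar S$ is evaluated at the level with pair $00$ or $11$.

The first and last factors vanish by (7). For $N=\infty$ we may take expectations term by term, by dominated convergence. This proves (11).

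For (12), note that every term of $\hat U^{(L-1)-}[S]$ and of $\hat V^{(L-1)-}[S]$ begins with $S$. If $M'(y^1)\ne0$, then $\bar S(y^1)=0$. If $S(y^1)\ne0$, then $\bar M(y^1)=0$. Both equations follow.

*Rule R11.* For (b), take a finite solution of $\mathcal A_t$ with no marked variable identically zero. By positivity there is $\zeta>0$ such that the belief about each marked variable is everywhere at least $\zeta$. Place the construction above on $N<\infty$ levels of new draws.

A flagged signal has its first $N-1$ blocks equal to zero. Its conditional probability, given any signal of the other player, therefore tends to zero uniformly as $N\to\infty$. By (15), $\bar f_*$ and $\bar g_*$ are at most $\eta^{N-1}$ at flagged signals. For large $N$ all these quantities are below $\zeta$, so R11 and its mirror image hold. This proves (b).

For (c), take $N=\infty$. No flag is raised, so R11 holds with all variables of $\mathcal A_t$ equal to zero. ∎

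## Appendix C: Background on the Standard Tools

### 1. Computability

A set is recursively enumerable if some algorithm lists its elements. The Davis–Putnam–Robinson–Matiyasevich theorem [18] gives, for every recursively enumerable $R\subseteq\mathbb Z_{\ge0}^2$, an integer polynomial $\Pi$ such that $(N_1,N_2)\in R$ exactly when $\Pi(N_1,\dots,N_k)=0$ for some nonnegative integers $N_3,\dots,N_k$. Taking $R=\{(N_1,N_2):N_2/(1+N_1)\in W\}$ gives (3).

By Tarski's theorem [19], it is decidable whether a finite Boolean combination of polynomial inequalities with rational coefficients has a real solution.

### 2. Probability and Algebra

Hoeffding's inequality [20] states that a sum of $K$ independent bits exceeds its mean by at least $\Delta K$ with probability at most $e^{-2\Delta^2K}$. The same bound holds for deviations below the mean.

A field that is finitely generated as a ring is finite [21]. This applies to $\mathcal R/\mathfrak q$ in Appendix B.

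## Appendix D: Belief Systems in Game Theory

### 1. The Game

Write each condition in conjunctive normal form. The rules for player 2 become a finite list of *clauses*. Each clause states that at least one of certain affine forms $\phi$ is nonnegative at the belief vector $(\bar f(y))_f$, possibly under a single premise $g(y)>0$.

An action of player 2 consists of a defection bit $e_2$, a bit $b_g$ for each own variable $g$, and a test bit $c_\phi$ for each form in these clauses. The action is *alarming* if $e_2=1$, or if some clause has $c_\phi=1$ for all its forms and $b_g=1$ for its premise, if it has one.

The actions of player 1 are defined likewise, with defection bit $e_1$ and variable bits $a=(a_f)_f$. Let $A_1$ be the indicator that player 1's action is alarming. Player 2 receives

$$u_2=(1-e_1)-\varepsilon'\Big[(1-e_2)A_1+(1-e_1)\sum_\phi c_\phi\,\phi(a)+e_1\Big(\sum_gb_g+\sum_\phi c_\phi\Big)\Big], \tag{17}$$

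and player 1 receives the mirror expression. We choose a rational $\varepsilon'>0$ so small that all payoffs lie in $[-\varepsilon,1+\varepsilon]$.

Let $D$ be the action with defection bit $1$ and all other bits $0$. By (17), $D$ is the unique best reply to an opponent whose defection bit is surely $1$. Thus $(D,D)$ is a strict equilibrium, and it pays $0$.

### 2. Solutions and Response Equilibria

Take a response equilibrium with finite $n$. Suppose that some player, say player 1, uses an alarming action with positive probability at some signal. By positivity, player 2 assigns this event positive probability at every signal. Switching $e_2$ from $0$ to $1$ is then strictly profitable, whatever the other bits are. So $e_2=1$ always. It follows that player 1 always plays $D$, and then so does player 2.

In any other equilibrium no alarming action is used, and in particular $e_1=e_2=0$. Let $f(x)$ be the probability that $a_f=1$ at $x$, and let $g(y)$ be the probability that $b_g=1$ at $y$. The expected payoff of an action of player 2 at $y$ is

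$$1-\varepsilon'\sum_\phi c_\phi\,\phi\big((\bar f(y))_f\big). \tag{18}$$

If a clause failed at $y$, all its forms would be negative there, so all its test bits would surely equal $1$. Its premise bit, if present, would equal $1$ with positive probability. An alarming action would then be used. The same argument applies to player 1, so the variables form a solution.

Conversely, take a solution with $n\le\infty$. Each player sets the defection bit to $0$ and draws the variable bits with the probabilities given by the solution. A test bit is set to $1$ exactly when its form is negative at that player's beliefs. Since every clause holds, no alarming action is used. The payoff is then given by (18), which these choices maximize, and it is at least $1$. This proves Proposition 3. ∎

### 3. Proof of the Theorem and the Corollary

Let $G_t$ be the game obtained from $\mathcal B_t$. The parameter enters only through the coefficients of R5. The action sets are therefore fixed, the payoffs are affine in $t$, and one $\varepsilon'$ serves for all $t\in[0,1]$. All coefficients lie in the field generated by the $p_{\mu\nu}$.

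By Propositions 1 and 2, $\mathcal B_t$ has no solution with $n=0$. It has a finite solution exactly when $t\in W$, and then it has one for all larger $n$. It always has a solution with $n=\infty$. Proposition 3 turns these statements into parts 1–4 of the Theorem.

If the original device is symmetric, we first add to $\mathcal B_t$ its mirror image on a disjoint set of variables. The resulting system and game are symmetric. A solution of the enlarged system restricts to a solution of $\mathcal B_t$. Conversely, a solution of $\mathcal B_t$ gives a symmetric solution, in which each player uses the functions of both original players. This completes the proof of the Theorem. ∎

For the Corollary, let $W$ consist of the numbers $1/k$ such that the $k$-th Turing machine halts on empty input. For a rational device, the games $G_{1/k}$ have a fixed size and rational payoffs computable from $k$. They satisfy $v(G_{1/k})\ge1$ if the machine halts and $v(G_{1/k})=0$ otherwise. No algorithm distinguishes these cases.

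For any rational game and fixed finite $n$, Tarski's theorem decides whether some response equilibrium pays at least $1$ to both players. Searching over $n$ shows that the problem with unbounded finite $n$ is recursively enumerable, and hence equivalent to the halting problem. A computable bound on the number of draws would turn this search into a decision procedure, so no such bound exists. ∎
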